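\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\C}{\mathrm{C}\mskip 0.4mu}
\newcommand{\cnd}{\mskip 1mu | \mskip 1mu}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Nb}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Main Result}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{The Cost of a Core in an Information-Distance Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Romashchenko proved that every set of $2^{m-d}$ strings at pairwise information distance at most $m$ has a core, which can be obtained from each element with $O(d+\log m)$ bits and from which each element can be obtained with $m+O(d+\log m)$ bits. We study the coefficient of $d$ in the first bound. For large $d$ and $m/d$ we use high-dimensional hyperbolic manifolds to construct sets for which $6d/5$ bits do not suffice, even if the second bound is replaced by any number fixed in advance. We also prove that $9d/5+O(\log n)$ bits suffice, with second bound $m+9d/5+O(\log n)$, when the strings have length at most~$n$.
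\end{abstract}

\section{Introduction}

The information distance of Bennett et al.~\cite{bglvz} measures how many bits are needed to transform two strings into each other. Romashchenko~\cite{rom22}, developing his earlier work~\cite{rom03}, described the large sets of small diameter for this distance. If a set has diameter at most $m$ and at least $2^{m-d}$ elements, then its elements have common information in the sense of G\'acs and K\"orner~\cite{gk}. Namely, there is a string, called a \emph{core}, that can be extracted from every element with $O(d+\log m)$ bits of advice and that determines every element up to $m+O(d+\log m)$ bits.

How much advice is really needed? If one follows the constants in the proof in~\cite{rom22}, one gets $3d+O(\log m)$ bits. Epstein~\cite{epstein} showed that some element of the set can be obtained from every other element with about $2d$ bits plus the mutual information between the set and the halting sequence; this last term may be as large as $m$. If the advice is only measured on average over the elements, his bound has $d$ in place of $2d$. The value $d$ is the natural guess: a ball of radius $m$ has room for about $2^d$ disjoint sets of size $2^{m-d}$, and it seems that the advice only has to say which of them is meant.

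In this paper we show that this guess is wrong. We construct sets for which $6d/5$ bits are not enough, however weak a bound is fixed in advance on the complexity of the elements given the core. Such a set consists of a large part of a ball in a hyperbolic manifold of high dimension, together with outliers that spoil all candidates for a core. We complement the example with the upper bound $9d/5+O(\log n)$ for strings of length at most $n$, which has no term involving the halting sequence. So, with precision $O(\log n)$, the optimal coefficient is strictly between $1$ and $2$. We do not determine its exact value.

\paragraph{Notation and standard facts}
We write $\C(x\cnd y)$ for the plain conditional Kolmogorov complexity (see~\cite{suv}) and let
\[
\dist(x,y)=\max\{\C(x\cnd y),\C(y\cnd x)\}.
\]
For every $y$ and every integer $k\ge0$, fewer than $2^{k+1}$ strings $x$ satisfy $\C(x\cnd y)\le k$, and they can be enumerated given $y$ and $k$. The symbol $\log$ stands for the binary logarithm, $|A|$ for the cardinality of $A$, and $\poly(k)$ for a quantity bounded by a fixed polynomial in $k$.

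\section{Clusters without a cheap core}\label{s:lower}

The first definition is taken from~\cite{rom22}, where it is attributed to A.~Shen. The second one separates the two parameters of the ``daisies'' of that paper.

\begin{definition}
An \emph{$(m,\ell)$-cluster} is a set $S$ of at least $2^\ell$ strings such that $\dist(x,y)\le m$ for all $x,y\in S$.
\end{definition}

\begin{definition}\label{def:core}
A string $z$ is an \emph{$(a,b)$-core} of $S$ if
\[
\C(z\cnd x)\le a\quad\text{and}\quad \C(x\cnd z)\le b\qquad\text{for all }x\in S.
\]
We call $a$ the \emph{cost} and $b$ the \emph{petal size}.
\end{definition}

In these terms, \cite[Theorem~1]{rom22} gives every $(m,m-d)$-cluster a core of cost $O(d+\log m)$ and petal size $m+O(d+\log m)$. Some bound on the petal size is needed to make the problem meaningful, since the empty string always has cost $O(1)$.

\begin{theorem*}[informal version]
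For $(m,m-d)$-clusters of strings of length at most $n$, with petal size $m+O(d)$ and up to terms $O(\log n)$, the best coefficient of $d$ in the cost of a core lies between $6/5$ and $9/5$.
\end{theorem*}

In this section we prove the lower bound, which holds for much larger petals as well.

\begin{theorem}[lower bound]\label{th:lower}
There is a constant $c$ such that for all integers $d\ge c$, $m\ge cd$ and $b\ge m$, some $(m,m-d)$-cluster of strings of length at most $b^c$ has no $(6d/5,b)$-core.
\end{theorem}

Let us explain the plan. The strings will encode points of a closed hyperbolic manifold, and nearby points will have small information distance. A candidate $z$ for a core serves the points of some region of limited volume, and each point is served by few candidates. We start with a ball centered at a point $\sigma$. For each region containing $\sigma$ we add to the cluster the nearest point \emph{outside} this region. To keep the diameter small, we must then remove the part of the ball that is too far from this outlier. If the outlier is at distance $r$ from $\sigma$ and the dimension is $N+1$, we lose at most a fraction $(3/16)^Ne^{Nr}$ of the ball. On the other hand, negative curvature implies that only a fraction $O(e^{-Nr})$ of a region lies at depth more than $r$. The two exponents cancel, so we can spoil almost $(16/3)^N$ candidates, while $2^d$ will be only about $4^N$.

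\paragraph{The geometry}
Let $\HH$ be the hyperbolic space of dimension $N+1$ and curvature $-1$, where $N\ge2$. In $\HH$ and in its quotients we write $\delta$ for the distance and $B(x,r)$ for the closed ball. In polar coordinates the volume element of $\HH$ is $\sinh^N t\,dt\,d\omega$, where $\omega$ ranges over the unit sphere $S^N$. Let $v(r)$ be the volume of a ball of radius $r$ in $\HH$. For $s\ge1$ the ratio $\sinh(st)/\sinh t$ is nondecreasing in $t$, so a linear change of variable gives
\begin{equation}\label{eq:ratio}
\frac{v(r')}{v(r)}\le \frac{r'}{r}\left(\frac{\sinh r'}{\sinh r}\right)^{N}\qquad\text{for }0<r\le r'.
\end{equation}

We need compact manifolds that look like $\HH$ at a large scale. The construction below is classical~\cite{borel}, and so is the use of traces to bound the injectivity radius of congruence covers (see~\cite{ksv,murillo}). We include a proof because we need a volume bound that is uniform in the dimension. This bound is used only to control the lengths of the strings.

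\begin{lemma}[Manifolds with large injectivity radius]\label{lem:manifold}
For all integers $R\ge N\ge2$ there is a closed hyperbolic manifold $X$ of dimension $N+1$ with injectivity radius greater than $R$ and with $\vol(X)\le 2^{\poly(R)}v(1)$.
\end{lemma}

\begin{proof}
Let $k=N+2$ and $\OO=\mathbb{Z}[\sqrt2]$, and let a bar denote the conjugation $\sqrt2\mapsto-\sqrt2$. Consider on $\RR^k$ the quadratic form
\[
f(u)=-\sqrt2\,u_0^2+u_1^2+\dots+u_{N+1}^2 .
\]
The conjugate form $\bar f$ is positive definite, and we use the Euclidean norm $\|u\|=\bar f(u)^{1/2}$. The bilinear form of $f$ satisfies $|f(u,u')|\le\|u\|\,\|u'\|$. Identify $\HH$ with $\{u: f(u)=-1,\ u_0>0\}$, and let $o=(2^{-1/4},0,\dots,0)$. Let $G$ be the group of real matrices preserving $f$ and $\HH$. It acts on $\HH$ transitively by isometries, and the operator norm of $g\in G$ is $e^{\delta(o,go)}$. Let $\Gamma$ consist of all $\gamma\in G$ with $\gamma\OO^k=\OO^k$. Put $q=2k\cdot3^R$, and let $\Gamma_q$ be the subgroup of matrices congruent to the identity modulo $q$. Its index in $\Gamma$ is at most $q^{2k^2}=2^{\poly(R)}$.

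Take $\gamma\in\Gamma_q$ other than the identity and let $\tau=\mathrm{tr}\,\gamma-k\in q\OO$. The matrix $\bar\gamma$ preserves $\bar f$ and is not the identity, so $-2k\le\bar\tau<0$. Since $\tau\bar\tau$ is a nonzero integer multiple of $q^2$, we have for every $g\in G$
\[
\frac{q^2}{2k}\le|\tau|\le k\|g^{-1}\gamma g\|+k\le 2k\,e^{\delta(go,\gamma go)} .
\]
Thus $\gamma$ moves every point by at least $2R\ln3$. Hence $X=\Gamma_q\backslash\HH$ is a complete manifold with injectivity radius greater than $R$.

It remains to bound the size of $X$. For $g\in G$ consider the lattice
\[
\Lambda_g=\{(g^{-1}u,\bar u): u\in\OO^k\}\subset\RR^k\oplus\RR^k .
\]
Its covolume is $\sqrt2\,(2\sqrt2)^k$, since $|\det g|=1$. For $u\ne0$ the product $f(u)\bar f(\bar u)$ is a nonzero integer, so $\|g^{-1}u\|\,\|\bar u\|\ge1$. Therefore all nonzero vectors of $\Lambda_g$ have length at least $1$. Every lattice of rank $r$ has a basis whose product of lengths is at most $2^{r(r-1)/4}$ times the covolume~\cite{lll}. So $\OO^k$ has a $\mathbb{Z}$-basis $u^{(1)},\dots,u^{(2k)}$ whose images in $\Lambda_g$ have length at most $H=2^{O(k^2)}$. Fix such a basis for each $g$, and call the matrix $\big(f(u^{(i)},u^{(j)})\big)$ the \emph{type} of $g$. Its entries belong to $\OO$, and both they and their conjugates are at most $H^2$ in absolute value. So there are $2^{\poly(k)}$ types.

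Suppose that $g$ and $g'$, with bases $u^{(i)}$ and $w^{(i)}$, have the same type. Both systems span $\RR^k$, and $f$ is nondegenerate. Hence there is a linear map $\gamma$ preserving $f$ with $\gamma w^{(i)}=u^{(i)}$ for all $i$. It maps $\OO^k$ onto itself, so one of $\pm\gamma$ belongs to $\Gamma$. Let $y\in\RR^k$ be a unit vector. By Cramer's rule and Hadamard's inequality, the coordinates of $(y,0)$ in the chosen basis of $\Lambda_{g'}$ are at most $H^{2k}$ in absolute value. Since $g^{-1}\gamma g'$ sends $g'^{-1}w^{(i)}$ to $g^{-1}u^{(i)}$, we get $\|g^{-1}\gamma g'y\|\le 2kH^{2k+1}$. This means that $go$ is within distance $\poly(k)$ of the $\Gamma$-orbit of $g'o$.

Consequently $X$ is covered by $2^{\poly(R)}$ balls of radius $\poly(k)$, one for each type and each coset of $\Gamma_q$. So $X$ is compact, and the volume bound follows from~\eqref{eq:ratio}.
\end{proof}

From now on $b\ge\max\{N,3\}$ is an integer, and $X$ is the manifold of Lemma~\ref{lem:manifold} for $R=5b$. We fix two radii,
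\[
\rho=\ln(2+\sqrt3)\approx1.32\qquad\text{and}\qquad r_0=\ln(16/3)\approx1.67 .
\]
Note that $\cosh\rho=2$, $\sinh\rho=\sqrt3$, $\cosh2\rho=7$, and $\sinh2\rho=4\sinh\rho$.

\begin{lemma}[An outlier removes a small part of the ball]\label{lem:cap}
If $\sigma,x\in X$ and $\delta(\sigma,x)=r\le r_0$, then
\[
\vol\big(B(\sigma,\rho)\setminus B(x,2\rho)\big)\le e^{N(r-r_0)}\,v(\rho).
\]
\end{lemma}

\begin{proof}
For $r\le\rho$ the difference is empty, so let $r>\rho$. The projection $\HH\to X$ does not increase distances, so it is enough to argue in $\HH$. Let $u=e^{r-r_0}$ and $s=\sqrt{1-u^2}$. Then
\[
2u+\sqrt3\,us\le(1+u^2)+\frac{u^2+3s^2}{2}=\frac52 .
\]
Let $y$ be at distance $t\le\rho$ from $\sigma$, and let $\theta$ be the angle at $\sigma$ between $x$ and $y$. If $\cos\theta\ge-s$, the hyperbolic law of cosines gives
\begin{align*}
\cosh\delta(x,y)&=\cosh t\cosh r-\cos\theta\sinh t\sinh r\le 2\cosh r+\sqrt3\,s\sinh r\\
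&\le \frac83\,(2u+\sqrt3\,us)+e^{-r}\le\frac{20}{3}+(2-\sqrt3)<7 ,
\end{align*}
so $y\in B(x,2\rho)$. The remaining directions form a cap of angular radius $\arcsin u$ in $S^N$. The measure of such a cap is proportional to
\[
\int_0^u\frac{w^{N-1}\,dw}{\sqrt{1-w^2}}=u^N\int_0^1\frac{w^{N-1}\,dw}{\sqrt{1-u^2w^2}} ,
\]
so it is at most $u^N$ times the measure of a hemisphere.
\end{proof}

For a set $A\subset X$ we define the truncated \emph{depth} of a point $\sigma$ as
\[
h_A(\sigma)=\min\{r_0,\ \delta(\sigma,X\setminus A)\},
\]
where the distance to the empty set is infinite. The next lemma is a form of the linear isoperimetric inequality in $\HH$. To transfer it to $X$ we use the usual ball-growing argument (cf.~\cite{ap}).

\begin{lemma}[Small regions are shallow]\label{lem:depth}
If a measurable set $A\subset X$ is covered by at most $2^{b+1}$ balls of radius $1$, then
\[
\int_A e^{Nh_A(\sigma)}\,d\sigma\le 4N\,\vol(A).
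\]
\end{lemma}

\begin{proof}
For $0<r<r_0$ let $A_r=\{\sigma\in A: h_A(\sigma)>r\}$. We claim that
\begin{equation}\label{eq:iso}
\vol(A_r)\le 2e^{-Nr}\vol(A).
\end{equation}
Start with $Y=A_r$ and repeat the following step while $\vol(Y)>0$. Choose a covering ball $B(p,1)$ that contains at least a fraction $2^{-b-1}$ of the volume of $Y$. This fraction cannot more than double $b+1$ times in a row, so for some $t\in\{1,5,\dots,4b+1\}$ we have
\[
\vol\big(Y\cap B(p,t+4)\big)\le2\,\vol\big(Y\cap B(p,t)\big).
\]
Put aside the \emph{piece} $Y\cap B(p,t)$, with center $p$, and remove $B(p,t+4)$ from $Y$. No covering ball is chosen twice, so the process stops. The pieces have total volume at least $\vol(A_r)/2$ and lie at distance at least $4$ from each other.

Now move every point of every piece, other than its center, by the distance $r$ directly away from the center. This takes place in a ball of radius $4b+3\le R$, where polar coordinates are valid. The map is injective on each piece and multiplies volumes by at least $e^{Nr}$, because $\sinh(t+r)\ge e^r\sinh t$ for all $t\ge0$. The images lie in $A$ by the definition of $A_r$, and they are disjoint because $2r<4$. This proves~\eqref{eq:iso}. Finally,
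\[
\int_A e^{Nh_A}=\vol(A)+\int_0^{r_0}Ne^{Nr}\vol(A_r)\,dr\le(1+2Nr_0)\vol(A)\le4N\vol(A).\qedhere
\]
\end{proof}

\paragraph{From the manifold to a graph}
Now we make the construction discrete. By the neighborhood of a vertex we mean the set that consists of this vertex and all vertices adjacent to it.

\begin{lemma}[Cliques that cannot be covered]\label{lem:graph}
For every integer $c_0\ge0$ there is a constant $c$ such that for all integers $d\ge c$, $m\ge cd$, $b\ge m$ some graph with at most $2^{b^c}$ vertices has the following two properties.
\begin{itemize}
\item[\textup{(i)}] Every neighborhood has at most $2^{m-c_0}$ vertices.
\item[\textup{(ii)}] Let $Z_1,\dots,Z_s$ be sets of at most $2^{b+1}$ vertices each, such that every vertex belongs to at most $M=2^{\lfloor 6d/5\rfloor+1}$ of them. Then some clique with at least $2^{m-d}$ vertices is contained in none of the $Z_i$.
\end{itemize}
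\end{lemma}

\begin{proof}
\emph{Parameters.} Since $3^5<2^8$, we have $4^{6/5}<16/3$. Fix $\kappa>4$ with $\kappa^{6/5}<16/3$, and fix $0<\eps<1/4$ with $\sinh(2\rho+3\eps)<\kappa\sinh\rho$. Let $N=\lfloor d/\log\kappa\rfloor$, so that $\kappa^N\le2^d<\kappa^{N+1}$. If $c$ is large enough, then
\begin{equation}\label{eq:param}
\frac{v(2\rho+3\eps)}{v(\rho)}\le2^{d-c_0-3},\qquad
\frac{v(5)}{v(\eps/2)}\le2^{m-d},\qquad
4NMe^{-Nr_0}<\frac12 .
\end{equation}
Indeed, by~\eqref{eq:ratio} the first ratio is exponentially smaller than $\kappa^N$, and the second one is $2^{O(d)}$. The third inequality follows from $M\le2\kappa^{6(N+1)/5}$.

\emph{The graph.} Let $P\subset X$ be a maximal set of points at pairwise distances greater than $\eps$; it is finite. Assigning each point of $X$ to a nearest point of $P$, we split $X$ into measurable cells $V_p$, $p\in P$, with $V_p\subset B(p,\eps)$ and $\vol(V_p)\ge v(\eps/2)$. Let
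\[
\lambda=2^{m-d+1}/v(\rho).
\]
By~\eqref{eq:param} we have $\lambda\vol(V_p)\ge1$. Over each $p\in P$ we place one \emph{special} vertex and $\lceil\lambda\vol(V_p)\rceil\le2\lambda\vol(V_p)$ \emph{ordinary} vertices. Two distinct vertices over $p$ and $p'$ are adjacent if $\delta(p,p')\le2\rho+2\eps$, and also if both are special and $\delta(p,p')\le4$. Note that $2\rho+2\eps<4$.

The number of vertices is at most $3\lambda\vol(X)\le2^{\poly(b)}$. A neighborhood contains at most $2\lambda v(2\rho+3\eps)\le2^{m-c_0-1}$ ordinary vertices and at most $v(5)/v(\eps/2)\le2^{m-c_0-1}$ special ones. This proves~(i).

\emph{The center of the clique.} Let $Z_1,\dots,Z_s$ be as in (ii). Denote by $A_i$ the union of the cells whose special vertex belongs to $Z_i$, and let $h_i=h_{A_i}$. Lemma~\ref{lem:depth} applies to each $A_i$, and each point of $X$ lies in at most $M$ of these sets. So the function
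\[
\Phi(\sigma)=\sum_{i:\ \sigma\in A_i}e^{N(h_i(\sigma)-r_0)}
\]
satisfies
\[
\int_X\Phi\le4Ne^{-Nr_0}\sum_i\vol(A_i)\le4NMe^{-Nr_0}\vol(X)<\tfrac12\vol(X).
\]
Fix a point $\sigma$ with $\Phi(\sigma)<1/2$, and let $I=\{i:\sigma\in A_i\}$.

\emph{The outliers.} For $i\in I$ we have $h_i(\sigma)<r_0$, since otherwise $\Phi(\sigma)\ge1$. Hence the closure of $X\setminus A_i$ contains a point $x_i$ with $\delta(\sigma,x_i)=h_i(\sigma)$. The set $X\setminus A_i$ is a finite union of cells. So $x_i$ is within distance $\eps$ of a point $p_i\in P$ whose special vertex is not in $Z_i$. We also let $x_0=\sigma$ and define $p_0$ by $\sigma\in V_{p_0}$. By Lemma~\ref{lem:cap} the set
\[
E=B(\sigma,\rho)\cap\bigcap_{i\in I}B(x_i,2\rho)
\]
has volume at least $(1-\Phi(\sigma))v(\rho)\ge v(\rho)/2$.

Let $S$ consist of the ordinary vertices of all cells that meet $E$, and of the special vertices over $p_i$ for $i\in I\cup\{0\}$. Then $|S|\ge\lambda\vol(E)\ge2^{m-d}$. Every point of $E$ is within distance $2\rho$ of every other point of $E$ and of every $x_i$. So each ordinary vertex of $S$ is adjacent to all other vertices of $S$. Any two of the points $p_i$ are at distance at most $2r_0+2\eps<4$, so the special vertices are adjacent as well. Thus $S$ is a clique. For $i\in I$ the set $Z_i$ misses the special vertex over $p_i$, and for $i\notin I$ it misses the special vertex over $p_0$.
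\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Properties (i) and (ii) of a finite graph are decidable, since in (ii) it is enough to consider families of distinct sets. So, given $c_0,m,d,b$, we can find a graph with these properties by exhaustive search in order of increasing size. We identify its $j$th vertex with the concatenation of self-delimiting binary codes of $c_0,m,d,b,j$.

Each of these strings determines the whole graph. By (i), if $y$ belongs to the neighborhood of $x$, then $\C(y\cnd x)\le m-c_0+O(1)$, where the constant does not depend on $c_0$. We fix $c_0$ at least as large as this constant. Then every clique with at least $2^{m-d}$ vertices is an $(m,m-d)$-cluster. The strings have length $\poly(b)$ by Lemma~\ref{lem:graph}.

For a string $z$ let $Z(z)$ be the set of all vertices $x$ with $\C(z\cnd x)\le6d/5$ and $\C(x\cnd z)\le b$. Each of these sets has fewer than $2^{b+1}$ elements, and each vertex belongs to $Z(z)$ for fewer than $M$ strings $z$. By (ii) some clique with at least $2^{m-d}$ vertices is contained in no $Z(z)$. It is a cluster with no $(6d/5,b)$-core.
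\end{proof}

\section{Cores of cost less than $2d$}\label{s:upper}

In this section we show that no construction can raise the coefficient in Theorem~\ref{th:lower} above $9/5$.

\begin{theorem}[upper bound]\label{th:upper}
For all integers $n\ge2$ and $0\le d\le m$, every $(m,m-d)$-cluster of strings of length at most $n$ has a core of cost $9d/5+O(\log n)$ and petal size $m+9d/5+O(\log n)$.
\end{theorem}

If $m\ge n$, the empty string is such a core, so we assume that $m<n$. Put
\[
D=2^m,\qquad K=2^d,\qquad L=D/K .
\]
We write $U\lesssim V$ for $U\le\poly(n)\,V$. Let $\Omega$ be the set of strings of length at most $n$. For $u\in\Omega$ let $\Nb(u)=\{y\in\Omega:\dist(u,y)\le m\}$. Then $|\Nb(u)|<2D$, and $y\in\Nb(u)$ is equivalent to $u\in\Nb(y)$.

We will use the counting principle behind \cite[Lemma~1]{rom22}:
\begin{itemize}
\item[$(*)$] Suppose that from $x$ and $O(\log n)$ additional bits we can enumerate a list of at most $w\le2^{\poly(n)}$ strings, in which $z$ occurs at least $w'>0$ times. Then $\C(z\cnd x)\le\log(w/w')+O(\log n)$.
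\end{itemize}
To see this, round $\max\{1,w'\}$ down to a power of two and enumerate the strings that occur that many times; there are at most $2w/w'$ of them.

The sets $\Nb(u)$ are only enumerable, so we cut them into parts that are known completely when they appear. Fix an algorithm that enumerates all sets $\Nb(u)$ given $n$ and $m$. For $0\le j\le m$ and $i\ge0$, the elements of $\Nb(u)$ with ordinal numbers $i2^j+1,\dots,(i+1)2^j$ form a \emph{block of $u$}, provided that all of them appear. A block is identified with the code of $(n,m,u,i,j)$, so different blocks may coincide as sets. The blocks can be enumerated, there are at most $2^{3n}$ of them, and each has at most $D$ elements. Each $\Nb(u)$ is a disjoint union of at most $n$ blocks of $u$. Each string lies in at most $n$ blocks of $u$, and so
\begin{equation}\label{eq:blocks}
\text{at most }n\,|\Nb(y)\cap\Nb(y')|\text{ blocks contain both $y$ and $y'$}.
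\end{equation}

The core will be a block from a sparse enumerable family. To select this family we adapt the probabilistic analysis of a marking game given by Vereshchagin and Vit\'anyi~\cite{vv}.

\begin{lemma}[Marking few blocks]\label{lem:mark}
Let $T\subset\Omega$ be nonempty, and let $F$ be a power of two with $1\le F\le2^n$. Assume that each of $Q\ge1$ blocks contains at least $|T|/F$ elements of $T$. Then a program of length $O(\log n)$ enumerates a family of \emph{marked} blocks such that
\begin{itemize}
\item[\textup{(a)}] for all $y,y'\in\Omega$, possibly equal, the number of marked blocks containing both is $\lesssim1+\frac FQ\,|\Nb(y)\cap\Nb(y')|$;
\item[\textup{(b)}] some marked block contains at least $|T|/(4F)$ elements of $T$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t=100nF$. If $Q<3nt$, we mark all blocks, and (a) follows from~\eqref{eq:blocks}. Otherwise let $p\le1$ be the least power of two with $pQ\ge3nt$; then $p\lesssim F/Q$. Call a set \emph{heavy} for a sequence $\tau\in\Omega^t$ if it contains at least $50n$ terms of $\tau$, counted with multiplicity.

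Consider the following finite game. The first player presents at most $2^{3n}$ subsets of $\Omega$, one at a time, and may stop at any moment. The second player decides after each move whether to mark the presented set. She wins if at the end
\begin{itemize}
\item[(a$'$)] for all $y,y'\in\Omega$, if $\nu$ presented sets contain both strings and $\mu$ of these sets are marked, then $\mu\le2p\nu+2n+4$;
\item[(b$'$)] for all $\tau\in\Omega^t$, if at least $3nt/p$ presented sets are heavy for $\tau$, then one of them is marked.
\end{itemize}
Fix a strategy of the first player, and mark each set independently with probability $p$. For fixed $y,y'$ the quantity $2^\mu(1+p)^{-\nu}$ is a martingale with mean $1$, and $1+p\le2^{2p}$. By Markov's inequality, (a$'$) fails with probability at most $|\Omega|^22^{-2n-4}<1/4$. Condition (b$'$) fails with probability at most $|\Omega|^t(1-p)^{3nt/p}\le2^{(n+1)t}e^{-3nt}<1/4$. So the first player has no winning strategy, and therefore the second player has one. It can be found by exhaustive search from $n,F,p$, which take $O(\log n)$ bits. We apply it to the enumeration of blocks. Then (a) follows from (a$'$) and~\eqref{eq:blocks}.

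To prove (b), choose the $t$ terms of $\tau$ independently and uniformly in $T$. A block with at least $|T|/F$ elements of $T$ contains on average at least $100n$ terms. A block with fewer than $|T|/(4F)$ elements of $T$ contains on average fewer than $25n$ terms. By the Chernoff bounds, a block of the first kind fails to be heavy, or a block of the second kind is heavy, with probability at most $e^{-8n}$. As there are at most $2^{3n}$ blocks, for some $\tau$ none of these events occurs. At least $Q\ge3nt/p$ blocks are heavy for this $\tau$. By (b$'$) some heavy block is marked, and it is not of the second kind.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $S$ be the cluster, so that $S\subset\Nb(x)$ for all $x\in S$. Fix $T\subset S$ with $|T|=L$. If a block $z$ contains at least $w>0$ elements of $T$, then
\begin{equation}\label{eq:petal}
\C(x\cnd z)\le\log(D^2/w)+O(\log n)\qquad\text{for all }x\in S.
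\end{equation}
This follows from $(*)$, applied to the list formed by the sets $\Nb(y)$ for all $y$ in $z$.

Define $J$ so that $LJ$ is the average number of common neighbors of two elements of $T$:
\begin{equation}\label{eq:J}
L^3J=\sum_{y,y'\in T}|\Nb(y)\cap\Nb(y')|=\sum_{u\in\Omega}|\Nb(u)\cap T|^2 .
\end{equation}
Note that $J\ge1$. If $J$ is large, many blocks have a large intersection with $T$, and we can afford a sparse marking. If $J$ is small, a pair of elements of $T$ almost determines a marked block. We consider the two cases separately.

\medskip\noindent\emph{Case 1: $J\ge K^{1/5}$.}
By~\eqref{eq:J} and the Cauchy--Schwarz inequality, the sum of $|z\cap T|^2$ over all blocks $z$ is at least $L^3J/n$. Group the blocks that meet $T$ according to the power of two $F\in[1,L]$ for which $L/F\le|z\cap T|<2L/F$. There are at most $n$ groups, so for some $F$ the number $Q$ of blocks in the group satisfies $Q\ge LJF^2/(4n^2)$. On the other hand, each element of $T$ lies in at most $2nD$ blocks, so $Q\le2nDF$. Comparing the two bounds, we get $F\lesssim K/J$.

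Apply Lemma~\ref{lem:mark} with these $F$ and $Q$, and let $z$ be the block given by (b). By (a), the number of marked blocks containing any given string is
\[
\lesssim1+\frac{FD}{Q}\lesssim\frac{FD}{Q}\lesssim\frac{K}{JF}.
\]
Given $x\in S$, list for each $y\in\Nb(x)$ all marked blocks that contain $y$. The list has $\lesssim DK/(JF)$ entries, and $z$ occurs in it at least $L/(4F)$ times. By $(*)$ and~\eqref{eq:petal}, up to terms $O(\log n)$,
\[
\C(z\cnd x)\le\log\frac{K^2}{J}\le\frac{9d}5,\qquad
\C(x\cnd z)\le\log(DKF)\le\log\frac{DK^2}{J}\le m+\frac{9d}5 .
\]

\medskip\noindent\emph{Case 2: $J<K^{1/5}$.}
Every $u\in T$ has a block with at least $L/n$ elements of $T$. Apply Lemma~\ref{lem:mark} with $Q=L$ and with the power of two $F\in[n,2n)$. We get a marked block $z$ such that $Y=z\cap T$ has at least $L/(8n)$ elements. By~\eqref{eq:petal}, the petal size is at most $m+d+O(\log n)$.

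Fix $x\in S$. By the Cauchy--Schwarz inequality and~\eqref{eq:J},
\[
\sum_{y\in T}|\Nb(x)\cap\Nb(y)|=\sum_{u\in\Nb(x)}|\Nb(u)\cap T|\le\sqrt{2D\cdot L^3J}=L^2\sqrt{2KJ}.
\]
We apply Markov's inequality to this sum and to the first sum in~\eqref{eq:J}. It shows that at least half of the pairs $(y,y')\in Y^2$ satisfy both
\[
|\Nb(x)\cap\Nb(y)|\le32nL\sqrt{2KJ}\qquad\text{and}\qquad|\Nb(y)\cap\Nb(y')|\le256n^2LJ .
\]
In view of (a), there are powers of two $w_1\lesssim L\sqrt{KJ}$ and $w_2\lesssim J$ such that for each of these pairs $|\Nb(x)\cap\Nb(y)|\le w_1$, and at most $w_2$ marked blocks contain both $y$ and $y'$.

Given $x$, enumerate the following list. For each $y\in\Nb(x)$, and for each $y'$ among the first $w_1$ elements to appear in $\Nb(x)\cap\Nb(y)$, write down the marked blocks that contain $y$ and $y'$, stopping after $w_2$ of them. The list has at most $2Dw_1w_2$ entries. Each of the pairs above contributes an occurrence of $z$, since $x,y,y'$ all belong to $S$. So $z$ occurs at least $|Y|^2/2$ times. By $(*)$, up to terms $O(\log n)$,
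\[
\C(z\cnd x)\le\log\frac{D\cdot L\sqrt{KJ}\cdot J}{L^2}=\frac32\log(KJ)\le\frac{9d}5 .\qedhere
\]
\end{proof}

\begin{remark*}
The choice of $z$ and $Y$ in Case~2 does not use the assumption on $J$, and by (a) every string lies in $\lesssim K$ of the blocks marked there. So every $(m,m-d)$-cluster of strings of length at most $n$ has a \emph{subset} of at least $2^{m-d}/(8n)$ elements with a core of cost $d+O(\log n)$ and petal size $m+O(\log n)$. The excess over $d$ in Theorem~\ref{th:lower} is thus the price of serving all elements with one core.
\end{remark*}

Now we combine the two theorems.

\begin{corollary*}[\textbf{main result}, the formal version]
Let $\alpha$ be the infimum of all $t$ with the following property: for all integers $n\ge2$ and $0\le d\le m$, every $(m,m-d)$-cluster of strings of length at most $n$ has a core of cost $td+O(\log n)$ and petal size $m+O(d+\log n)$, where the constants may depend on $t$. Then
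\[
\frac65\le\alpha\le\frac95 .
\]
\end{corollary*}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. Suppose that some $t<6/5$ has the property. Apply Theorem~\ref{th:lower} with $m=d^2$ and $b=2m$, so that $\log n=O(\log d)$. For large $d$ the resulting cluster would have a core of cost $td+O(\log d)\le6d/5$ and petal size $m+O(d)\le b$, a contradiction.
\end{proof}

\section{Discussion}

It is observed in \cite[Theorem~$1'$]{rom22} that the terms $O(\log m)$ can be removed from the bounds on the core if $m$ is added to the conditions. Our lower bound applies to that version too. The proof of Theorem~\ref{th:lower} uses nothing about cores except the bound on the number of short programs. So the theorem remains true if both complexities in Definition~\ref{def:core} are conditioned on $m$, $d$ and $b$. They may even be relativized to any oracle fixed in advance, while the diameter of the cluster is measured without the oracle.

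Our results have two restrictions. Theorem~\ref{th:lower} concerns dense clusters, in which $d$ is at most a small constant fraction of $m$. The error term in Theorem~\ref{th:upper} depends on the length of the strings, whereas the error term in~\cite{rom22} depends only on the diameter. We have not proven the bound $9d/5$ with precision $O(\log m)$.

The main remaining question is the value of $\alpha$. In our example the gap $d$ is determined by antipodal pairs of points of a ball, although almost all pairs are substantially closer. This suggests that other spaces, or other shapes of the cliques, could give a coefficient larger than $6/5$.

\end{document}
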